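# Low Rank and Unbiased at Once: Estimation in Decision-Making with Matrix Context

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference for low-rank matrix contextual bandits currently relies on two estimators, one of low rank and one without bias. We ask whether a single estimator can have both properties, and at what cost in variance. We construct an estimator of rank at most $r$ whose expectation is exactly the $d\times d$ parameter, for every parameter of rank at most $r$ and every policy with known action probabilities bounded below. It makes one pass, stores $O(dr)$ numbers, and has the first-order error of the biased projection estimator. For Gaussian contexts and the standard policies, we also show how to debias an arbitrary estimator exactly, using a vanishing fraction of the data and keeping its singular subspaces with high probability. This gives the exact limiting variance of the best unbiased estimator of rank at most $k$, for every $k$, when the sample size is proportional to $d$ and exceeds an explicit threshold. There, requiring rank $r$ costs nothing. When the whole signal is too weak to be recovered, it multiplies the variance by a factor of order $d/r$.

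*Keywords*: unbiased estimation, low-rank matrix, contextual bandit, online debiasing, trace regression.

## 1 Introduction

In many sequential experiments, decisions are based on an image or another matrix, and the effect of each action is a matrix of low rank. Han, Sun and Zhang (2022), henceforth HSZ, study inference in the following model. At time $t$ a context $X_t\in\mathbb R^{d\times d}$ arrives, a policy chooses $a_t\in\{0,1\}$, and the reward is
$$y_t=\langle M_{a_t},X_t\rangle+\xi_t,\tag{1}$$
where $M_0$ and $M_1$ have rank at most $r$. We concentrate on $M=M_1$.

Their procedure keeps two estimates of $M$. A stochastic gradient iterate has rank $r$ and drives the decisions, but it is biased. An inverse-probability-weighted average has mean $M$, but it has full rank and squared error of order $d^2/n$. The average is finally projected to rank $r$. This lowers the error to order $d/n$ and, as HSZ point out, need not preserve unbiasedness. We therefore ask:

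> *Can one estimator have rank at most $r$ and be exactly unbiased? If so, how much variance does this cost?*

Both properties matter when many small experiments are pooled. Low rank lets each site report $O(dr)$ numbers. Unbiasedness makes the mean squared error of the average inversely proportional to the number of sites, however many there are. The difficulty is that an average of rank-$r$ matrices generally has full rank, and that the mean must be correct even at matrices whose singular vectors cannot be estimated.

Our contributions are as follows.

- **An online estimator for general policies (Theorem 2.2).** We replace the final projection by an exactly unbiased operation with the same first-order error. It needs neither Gaussian data nor a stored dense matrix.
- **Exact debiasing of any estimator (Theorem 3.2).** With Gaussian data and an $\varepsilon$-greedy, softmax or Thompson policy, essentially only an $r\times r$ core has to be re-estimated. The original estimator need not be consistent.
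- **The optimal variance at every rank (Theorem 4.1).** When $n/d$ tends to a constant above an explicit threshold, we find the limiting variance of the best unbiased estimator of rank at most $k$. It is the same for all $k\ge r$. For weak signals it is instead of order $d^2/k$.

### 1.1 Related Literature

**Inference for Low-Rank Matrices.** The low-rank estimators of Chen et al. (2019), Xia and Yuan (2021) and HSZ have asymptotically negligible bias under signal-strength conditions. Tang and Nehorai (2011) give the Cramér–Rao bound for unbiased estimators of a low-rank matrix. Theorem 4.1 replaces it by the attainable value, which is strictly larger when $n\asymp d$.

**Unbiasedness under Constraints.** Unbiased estimators confined to a compact parameter set generally do not exist (Somekh-Baruch et al., 2018). The closest work to ours is that of Benzing et al. (2019) and Barnes et al. (2025), who find the best unbiased rank-$k$ approximation of a *known* matrix. Their optimum is the limit of Theorem 4.1(i) as $n/d\to\infty$. Applying their method to the average of HSZ can only increase its $d^2/n$ error.

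Our constructions use the skeleton decomposition (Goreinov et al., 1997), unbiased estimation of polynomials (Halmos, 1946), and a rarely evaluated correction in the spirit of Rhee and Glynn (2015). Fan et al. (2019) used reflections to show that sample eigenspaces point in the right direction on average. Our additional step is an identity that also makes the singular values exactly right.

**Sharp Asymptotics for Matrix Sensing.** Schülke et al. (2016) predict the Bayes error at fixed rank by the replica method, Romanov and Gavish (2018) propose message passing with optimal shrinkage, and Xu et al. (2025) prove a formula for rank proportional to $d$. We need fixed-rank statements as tools and prove them in Appendix B. Those proofs adapt Gaussian conditioning (Bayati and Montanari, 2011; Lu, 2021), the area argument (Barbier et al., 2016), and Talagrand's (2003) lower-tail argument for partition functions. Our lower bounds use the duality of Barankin (1949).

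### 1.2 Notations and Organization

We write $\|\cdot\|_F$, $\|\cdot\|$ and $\lambda_j(\cdot)$ for the Frobenius norm, operator norm and singular values, and $\operatorname{adj}$ for the adjugate. A *frame* is a $d\times r$ matrix with orthonormal columns. We write $M=U\Lambda V^\top$ with frames $U,V$ and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_r)$, where $\lambda_1\ge\dots\ge\lambda_r\ge0$. The bound $r$ is fixed and known. Positive constants $c,C$ do not depend on $d$ or on sample sizes.

Sections 2, 3 and 4 present the three results in turn. Appendices A and B contain the proofs.

## 2 Online Rank-Preserving Debiasing

### 2.1 Unbiased Increments

Let $\mathcal F_t$ be the history and $\pi_t=\mathbb P(a_t=1\mid\mathcal F_{t-1},X_t)$. Given any $\mathcal F_{t-1}$-measurable matrix $\check M_{t-1}$, put
$$Z_t=\check M_{t-1}+\frac{I\{a_t=1\}}{\pi_t}\big(y_t-\langle\check M_{t-1},X_t\rangle\big)X_t,\qquad W_t=Z_t-M.$$
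HSZ average these increments, with $\check M_{t-1}$ their gradient iterate. We use only the following properties.

**Assumption 1.** $\|M\|_F\le C$ and $\mathbb E[W_t\mid\mathcal F_{t-1}]=0$. For every $p\ge2$ there is $C_p$ such that, whenever $\|T\|_F=\|u\|=\|v\|=1$,
$$\mathbb E\big[|\langle W_t,T\rangle|^p+|\langle W_tvu^\top W_t,T\rangle|^p\mid\mathcal F_{t-1}\big]\le C_p.$$

The conditions on $W_t$ hold if $\pi_t\ge p_0>0$, $\|\check M_{t-1}\|_F$ is kept bounded, the noise is conditionally centered and sub-Gaussian, and each new context has independent standardized sub-Gaussian entries. Indeed, $W_t$ is then a bounded predictable matrix plus $X_t$ times a scalar with bounded moments. The quadratic form $\langle X_tvu^\top X_t,T\rangle$ has mean $u^\top Tv$ and a coefficient matrix of Frobenius norm one. The Hanson–Wright and Hölder inequalities give the bound.

### 2.2 Debiasing Procedure

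We start the clock when two *pilot frames* $\widehat U,\widehat V$ are available, for instance the singular vectors of the gradient iterate after a burn-in. Define
$$G=U^\top\widehat U,\quad H=V^\top\widehat V,\quad A=\widehat U^\top M\widehat V,\quad D=\det A,$$
$$B=\widehat U^\top MM^\top\widehat U,\quad B'=\widehat V^\top M^\top M\widehat V,\quad Q=\operatorname{adj}(A)^\top B'\operatorname{adj}(A)\,B\operatorname{adj}(A)^\top.$$
The first identity below is the skeleton decomposition. The second is used in Section 3.

**Lemma 2.1.** *For every $M$ of rank at most $r$ and all pilot frames,*
$$M\widehat V\operatorname{adj}(A)\widehat U^\top M=DM,\qquad GQH^\top=D^3\Lambda.$$

Polynomials in $M$ can be estimated without bias, so we replace division by $D$ with a finite geometric series and keep the remainder. Split the increments into consecutive batches of size $m\ge2$. From the first batch average $Z$, compute $D_0=\det(\widehat U^\top Z\widehat V)$. Set $g=1/D_0$ if $|D_0|\ge1/m$, and $g=0$ otherwise.

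A *copy of $A$* is an $r\times r$ matrix whose $j$th column is that of $\widehat U^\top Z\widehat V$, with a new batch average $Z$ for each $j$. From eight copies $\widehat A_1,\dots,\widehat A_8$, form $w_i=1-g\det\widehat A_i$ and
$$\widehat R=g\,(1+w_1+w_1w_2+\dots+w_1\cdots w_6)\operatorname{adj}(\widehat A_8),\qquad \hat z=w_1\cdots w_7.\tag{2}$$

**Algorithm 1.** Let $n\ge d\ge4$, $m=\lceil n/\sqrt d\rceil$ and $q=\frac14\{\sqrt d/n+(d/n)^{3/2}\}$. Draw $J$ uniformly from $\{1,\dots,d\}$.

1. Compute (2) from the first $(8r+1)m$ increments, and put $K=\widehat V\widehat R\widehat U^\top$.
2. Let $\bar Z$ be the average of the next $n$ increments. Summing over these, put
$$\Delta=\frac1{n(n-1)}\sum_t(Z_t-\bar Z)K(Z_t-\bar Z).$$
3. Using an independent coin, output
$$\widehat M^{\rm on}=\begin{cases}\bar ZK\bar Z/(1-q)&\text{with probability }1-q,\\ (d/q)(\hat z\bar Z-\Delta)e_Je_J^\top&\text{with probability }q.\end{cases}$$

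Step 1 uses a fraction $O(d^{-1/2})$ of the data. Step 2 only needs the running sums of $Z_t\widehat V$, $\widehat U^\top Z_t$, $Z_te_J$ and $Z_tKZ_te_J$, which occupy $O(dr)$ memory.

### 2.3 Unbiasedness and Error Analysis

The first-order error of projecting $M+W$ to rank $r$ is
$$\mathcal P_M(W)=WVV^\top+UU^\top W-UU^\top WVV^\top.$$
We measure the pilot by $\rho=\|(I-UU^\top)\widehat U\|+\|(I-VV^\top)\widehat V\|$.

**Theorem 2.2.** *Let Assumption 1 hold and fix $\delta>0$.*

*(i) For every $M$ of rank at most $r$ and every pilot, $\widehat M^{\rm on}$ has rank at most $r$. Given $\mathcal F_0$, its mean is $M$ and its second moment is at most $n^C$.*

*(ii) If $|D|\ge\delta$, then $\mathrm{Rem}=\widehat M^{\rm on}-M-\mathcal P_M(\bar Z-M)$ satisfies*
$$\mathbb E\big[\|\mathrm{Rem}\|_F^2\mid\mathcal F_0\big]\le C\,\frac dn\Big(\rho^2+\frac1{\sqrt d}+\sqrt{\frac dn}\Big).$$

*(iii) If also $d\to\infty$, $n/d\to\infty$, $\rho\to0$, and the rows of $U,V$ have norm $O(d^{-1/2})$, then each entry of $\mathrm{Rem}$ is $o_p((nd)^{-1/2})$.*

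Part (i) requires no signal strength, incoherence or accuracy of the pilot. In (ii), the leading term has mean square $O(d/n)$, and the bound on the remainder includes the rare branch. In (iii), $(nd)^{-1/2}$ is the order of the entrywise standard error in Theorem 3.1 of HSZ. Thus the linear term behind their confidence intervals is also the leading term of $\widehat M^{\rm on}$.

## 3 Debiasing an Arbitrary Estimator

When $n\asymp d$, no consistent pilot exists and nearly all of the data should go into the subspaces. This section shows how to allow that.

### 3.1 Balanced Policies

**Assumption 2.** The contexts have independent $N(0,1)$ entries, and the noise under action $i$ is independent $N(0,\sigma_i^2)$ with $\sigma_i>0$. As a function of the current context, the policy satisfies $\pi_t(X)+\pi_t(-X)=1$.

The $\varepsilon$-greedy, softmax and Thompson policies listed by HSZ satisfy this condition when ties are broken by a fair coin. So does the purely greedy policy.

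**Lemma 3.1.** *Under Assumption 2, let $\omega_t$ be independent uniform signs. The triples $(a_t,\omega_tX_t,\omega_ty_t)$ are i.i.d. and follow (1) with actions chosen by fair coins. Conversely, the bandit data can be simulated from such triples without knowing the parameters.*

The number of times action 1 is taken is therefore ancillary. From now on we condition on it, call it $n$, and work with the equivalent i.i.d. sample
$$y_t=\langle M,X_t\rangle+\xi_t,\qquad \xi_t\sim N(0,\sigma^2),\qquad t=1,\dots,n.\tag{3}$$
The increments are now $Z_t=y_tX_t$.

### 3.2 Re-estimating the Core

**Algorithm 2.** Take any procedure that returns two frames, and an integer $m\ge\max\{2,\sqrt d\}$. Set aside $24r+6$ batches of size $m$.

1. Draw independent Haar orthogonal matrices $O_1,O_2$. Run the procedure on the remaining pairs $(O_1X_tO_2^\top,y_t)$. If it returns $(U',V')$, put $\widehat U=O_1^\top U'$ and $\widehat V=O_2^\top V'$.
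2. Compute $g$ once, and then three pairs $(\widehat R_i,\hat z_i)$ by (2) from disjoint batches.
3. With the last five batch averages $Z^{(1)},\dots,Z^{(5)}$, put
$$\widehat B=\widehat U^\top Z^{(1)}Z^{(2)\top}\widehat U,\qquad \widehat B'=\widehat V^\top Z^{(3)\top}Z^{(4)}\widehat V,$$
$$\widehat Q=\widehat R_1^\top\widehat B'\widehat R_2\widehat B\widehat R_3^\top,\qquad \hat z_*=1-(1-\hat z_1)(1-\hat z_2)(1-\hat z_3).$$
4. With $J$ uniform and an independent coin, output
$$\widehat M^{\rm core}=\begin{cases}\widehat U\widehat Q\widehat V^\top/(1-1/m)&\text{with probability }1-1/m,\\ md\,\hat z_*Z^{(5)}e_Je_J^\top&\text{with probability }1/m.\end{cases}$$

When $D\neq0$, let $M^\circ=\widehat UG^{-1}\Lambda H^{-\top}\widehat V^\top$. This is the unique matrix with the pilot's row and column spaces that satisfies $U^\top M^\circ V=\Lambda$.

**Theorem 3.2.** *In model (3), $\widehat M^{\rm core}$ has rank at most $r$, finite variance and mean $M$, for every $M$ of rank at most $r$ and every $\sigma>0$. If $\|M\|_F$ and $\sigma$ are bounded and $\delta>0$ is fixed, then*
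$$\mathbb E\big\|\widehat M^{\rm core}-M^\circ I\{|D|\ge\delta\}\big\|_F^2\le C\Big(\frac1m+\frac d{m^2}\Big)+m^C\,\mathbb P(|D|<\delta).$$

The first term vanishes as soon as $m\gg\sqrt d$. Far fewer observations are thus needed to remove the bias than to estimate the matrix.

## 4 The Optimal Variance at Every Rank

Let $\mathcal U_k$ consist of all estimators in model (3), possibly randomized, that have rank at most $k$, and have finite variance and mean $M$ for every $M$ of rank at most $r$ and every $\sigma>0$. Fix $\sigma$ and $\Lambda$ with $\lambda_r>0$, and put
$$\mathcal R_k=\inf_{\widehat M\in\mathcal U_k}\ \sup_{U,V}\ \mathbb E\|\widehat M-U\Lambda V^\top\|_F^2.$$
The case $k=d$ imposes no rank constraint. Define
$$\tau_0=\frac{\sigma^2+\|\Lambda\|_F^2}{\lambda_1^2},\qquad \tau_*=2r+\frac{\sigma^2}{\lambda_r^2}-\sum_{j=1}^r\frac{\lambda_r^2}{\lambda_j^2}.$$
We have $\tau_0\le\tau_*$, with equality when the singular values are equal.

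For $\mu\in\mathbb R^r$, let $\|\mu\|_{(k)}$ be the maximum of $\langle\mu,h\rangle$ over vectors $h$ whose $\min\{k,r\}$ largest squared entries sum to at most one. This is the $k$-support norm of Argyriou et al. (2012). It is the $\ell_1$ norm for $k=1$ and the Euclidean norm for $k\ge r$.

**Theorem 4.1.** *Let $d\to\infty$ and $n/d\to\tau\in(0,\infty)$. The following hold uniformly in $1\le k\le d$.*

*(i) If $\tau>\tau_*$, let $s$ be the positive root of $\sigma^2s+2r-s^{-1}\sum_j\lambda_j^{-2}=\tau$. Then*
$$\mathcal R_k=\|\mu\|_{(k)}^2-\|\Lambda\|_F^2+o(1),\qquad \mu_j=\frac{\lambda_j}{1-1/(s\lambda_j^2)}.$$
*In particular,*
$$\lim\mathcal R_r=\lim\mathcal R_d=\sum_{j=1}^r\lambda_j^2\,\frac{2s\lambda_j^2-1}{(s\lambda_j^2-1)^2}.\tag{4}$$
*Polynomial-time estimators come within any fixed tolerance of these limits.*

*(ii) If $\tau\le\tau_*$, then $\mathcal R_k\to\infty$.*

*(iii) If $\tau<\tau_0$, then $cd^2/k\le\mathcal R_k\le Cd^2/k$ for large $d$.*

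The estimators in (i) depend on $\Lambda,\sigma,\tau$ only through a number of iterations. The value (4) exceeds the Cramér–Rao value $2r\sigma^2/\tau$, and their ratio tends to one as $\tau\to\infty$. For the parameters simulated by HSZ, namely $r=3$, $\Lambda=I$ and $\sigma=0.1$, we get $\tau_*=3.01$. Low rank, exact unbiasedness and bounded variance are then compatible with about half as many observations as free parameters.

For $\tau_0\le\tau\le\tau_*$ we prove divergence but do not determine its rate. We also do not determine the optimal constant for growing $r$ or for policies outside Assumption 2.

## References

Argyriou, Foygel and Srebro (2012). Sparse prediction with the $k$-support norm. *NeurIPS*.

Barankin (1949). Locally best unbiased estimates. *Ann. Math. Statist.* 20.

Barbier, Dia, Macris and Krzakala (2016). The mutual information in random linear estimation. *Allerton Conference*.

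Barnes, Cameron and Howard (2025). On unbiased low-rank approximation with minimum distortion. arXiv:2505.09647.

Bayati and Montanari (2011). The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inf. Theory* 57.

Benaych-Georges and Nadakuditi (2012). The singular values and vectors of low rank perturbations of large rectangular random matrices. *J. Multivariate Anal.* 111.

Benzing, Gauy, Mujika, Martinsson and Steger (2019). Optimal Kronecker-sum approximation of real time recurrent learning. *ICML*.

Chen, Fan, Ma and Yan (2019). Inference and uncertainty quantification for noisy matrix completion. *PNAS* 116.

Eaton (1989). *Group Invariance Applications in Statistics*. IMS.

Fan, Wang, Wang and Zhu (2019). Distributed estimation of principal eigenspaces. *Ann. Statist.* 47.

Gavish and Donoho (2017). Optimal shrinkage of singular values. *IEEE Trans. Inf. Theory* 63.

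Goreinov, Tyrtyshnikov and Zamarashkin (1997). A theory of pseudoskeleton approximations. *Linear Algebra Appl.* 261.

Halmos (1946). The theory of unbiased estimation. *Ann. Math. Statist.* 17.

Han, Sun and Zhang (2022). Online statistical inference in decision-making with matrix context. arXiv:2212.11385.

Lu (2021). Householder Dice: a matrix-free algorithm for simulating dynamics on Gaussian and random orthogonal ensembles. *IEEE Trans. Inf. Theory* 67.

Rhee and Glynn (2015). Unbiased estimation with square root convergence for SDE models. *Oper. Res.* 63.

Romanov and Gavish (2018). Near-optimal matrix recovery from random linear measurements. *PNAS* 115.

Schülke, Schniter and Zdeborová (2016). Phase diagram of matrix compressed sensing. *Phys. Rev. E* 94.

Somekh-Baruch, Leshem and Saligrama (2018). On the non-existence of unbiased estimators in constrained estimation problems. *IEEE Trans. Inf. Theory* 64.

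Talagrand (2003). *Spin Glasses: A Challenge for Mathematicians*. Springer.

Tang and Nehorai (2011). Lower bounds on the mean-squared error of low-rank matrix reconstruction. *IEEE Trans. Signal Process.* 59.

Xia and Yuan (2021). Statistical inferences of linear forms for noisy matrix completion. *J. R. Stat. Soc. B* 83.

Xu, Maillard, Zdeborová and Krzakala (2025). Fundamental limits of matrix sensing: exact asymptotics, universality, and applications. arXiv:2503.14121.

## Appendix A. Proof of Main Theorems

We write $\|Y\|_{L^p}$ for the $L^p$ norm of $\|Y\|_F$, conditional on the pilot. All lemmas are proved in Appendix B.

### A.1 Proof of Theorem 2.2

**Lemma A.1.** *Under Assumption 1, put $\gamma=g\sum_{i=0}^6(1-gD)^i$. Given the pilot and the first batch, $\widehat R$ has mean $\gamma\operatorname{adj}(A)$ and $\hat z$ has mean $1-\gamma D$. For every fixed $p$, their $L^p$ norms are at most $m^C$. If $|D|\ge\delta$, then*
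$$\|\widehat R-A^{-1}\|_{L^p}\le Cm^{-1/2},\qquad \|\hat z\|_{L^p}\le Cm^{-7/2}.$$

*Step 1: Unbiasedness.* The two branches have rank at most $r$ and at most one. Averaging over the coin and $J$ gives
$$\bar ZK\bar Z-\Delta+\hat z\bar Z=\frac1{n(n-1)}\sum_{t\ne t'}Z_tKZ_{t'}+\hat z\bar Z.$$
Given the history before the last $n$ increments, this has mean $MKM+\hat zM$. By Lemmas 2.1 and A.1, its mean given the first batch is $\gamma DM+(1-\gamma D)M=M$. Lemma A.1 and Hölder's inequality give the moment bound in (i).

*Step 2: The main branch.* Put $\bar W=\bar Z-M$. For unit vectors $u,v$, Burkholder's inequality gives $\|\bar Wv\|_{L^p}+\|u^\top\bar W\|_{L^p}\le C\sqrt{d/n}$. Let $K_0=\widehat VA^{-1}\widehat U^\top$. Then
$$\bar ZK_0\bar Z=M+\bar W\widehat VH^{-1}V^\top+U(\widehat UG^{-1})^\top\bar W+\bar WK_0\bar W.$$
Since $|D|\ge\delta$, the inverses of $A,G,H$ are bounded. Thus $\widehat VH^{-1}-V=(I-VV^\top)\widehat VH^{-1}$ has norm at most $C\rho$, and so does $\widehat UG^{-1}-U$.

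The term $\bar WK_0\bar W$ has $L^2$ norm $O(d/n)$, and $UU^\top\bar WVV^\top$ has $L^2$ norm $O(n^{-1/2})$. Replacing $K_0$ by $K/(1-q)$ adds $O(m^{-1/2}+q)$. Hence this branch contributes at most $C(\rho^2d/n+q)$ to the mean square of $\mathrm{Rem}$.

*Step 3: The rare branch.* We have
$$\Delta=\frac1{n(n-1)}\sum_tW_tKW_t-\frac1{n-1}\bar WK\bar W.$$
By Assumption 1, $W_tvu^\top W_t$ has conditional mean of bounded Frobenius norm and conditional second moment at most $Cd^2$. Separating the martingale part gives $\|\sum_tW_tvu^\top W_t\|_{L^2}\le C(n+d\sqrt n)$. This bound also holds conditionally on $K$, which is a combination of $r^2$ matrices $vu^\top$ with the entries of $\widehat R$ as coefficients. Therefore $\sqrt d\,\|\Delta\|_{L^2}\le Cq$.

Also $\|\bar Z\|_{L^4}\le C\sqrt d$ and $d\le m^2$, so $\sqrt d\,\|\hat z\bar Z\|_{L^2}\le Cdm^{-7/2}\le Cq$. The branch contributes at most $(2d/q)\|\hat z\bar Z-\Delta\|_{L^2}^2+Cq\le Cq$. This proves (ii).

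*Step 4: Entries.* Let $T=e_ie_j^\top$, so that $\|U^\top TV\|_F\le C/d$ and $\|TV\|_F+\|U^\top T\|_F\le C/\sqrt d$. The main branch has probability tending to one. Expand $(M+\bar W)K'(M+\bar W)$ with $K'=K/(1-q)$, and pair each term with $T$.

- The terms $MK'M-M$ and $UU^\top\bar WVV^\top$ contribute $O_p(\sqrt q/d)$.
- The linear terms differ from $\bar WVV^\top$ and $UU^\top\bar W$ by martingale averages that contribute $O_p((\rho+\sqrt q)/\sqrt{nd})$.
- In $\bar WK'\bar W$, the diagonal terms contribute $O_p(1/n)$ by Assumption 1. So do the others. Indeed, $\sum_t\sum_{t'<t}\langle W_{t'}vu^\top W_t,T\rangle$ is a martingale with variance at most $C\sum_t\mathbb E\|T^\top\sum_{t'<t}W_{t'}v\|^2\le Cn^2$, and the sum in the opposite order is bounded in the same way.

Since $q=o(d/n)$ and $d=o(n)$, all three are $o_p((nd)^{-1/2})$. ∎

### A.2 Proof of Theorem 3.2

*Step 1: The mean given the pilot.* Given the pilot, $(y_t,\widehat U^\top X_t\widehat V)$ is centered Gaussian, and its covariance depends on the pilot only through $A$. Hence $\mathbb E[\gamma^3\mid\widehat U,\widehat V]=\phi(A)$ for a bounded function $\phi$. By Lemma A.1 and independence of the batches,
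$$\mathbb E[\widehat M^{\rm core}\mid\widehat U,\widehat V]=\phi(A)\,\widehat UQ\widehat V^\top+(1-\phi(A)D^3)M.\tag{5}$$

*Step 2: Reflections.* Given $O_1,O_2$, the rotated data follow (3) with parameter $O_1MO_2^\top$. The reflection $S_U=2UU^\top-I$ satisfies $S_UM=M$. Replacing $O_1$ by $O_1S_U$ preserves both its law and that parameter, and turns $\widehat U$ into $S_U\widehat U$. The same holds for $S_V=2VV^\top-I$.

The law of $(\widehat U,\widehat V)$ is thus invariant under each reflection separately. Both fix $G$ and $H$, and hence $A$ and $Q$. Averaging over the four combinations and using Lemma 2.1,
$$\mathbb E[\phi(A)\widehat UQ\widehat V^\top]=\mathbb E[\phi(A)\,UGQH^\top V^\top]=\mathbb E[\phi(A)D^3]\,M.$$
With (5), this proves unbiasedness.

*Step 3: The variance.* A batch average has covariance at most $(C/m)I$. Each entry of $\widehat B$ or $\widehat B'$ is an inner product of two independent $d$-vectors with bounded means and such covariances. Its variance is therefore at most $C(1/m+d/m^2)$.

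Suppose $|D|\ge\delta$. Then $M^\circ=\widehat U(Q/D^3)\widehat V^\top$ is bounded, and $Q/D^3=A^{-\top}B'A^{-1}BA^{-\top}$. Replacing the five factors of $\widehat Q$ one at a time gives $\|\widehat Q-Q/D^3\|_{L^2}^2\le C(1/m+d/m^2)$. The rare branch and the rescaling contribute at most
$$Cmd\cdot m^{-7}(1+d^2/m)+C/m\le C/m.$$
If $|D|<\delta$, Lemma A.1 bounds the conditional second moment by $m^C$. ∎

### A.3 Proof of Theorem 4.1

For $s>0$ define
$$c_j(s)=\Big(1-\frac1{s\lambda_j^2}\Big)_+,\quad \Gamma(s)=\operatorname{diag}(c_j(s)),\quad \mathsf e(s)=\sum_j\lambda_j^2(1-c_j(s)^2).$$
With $x=s\lambda_j^2$, the $j$th term of $s\mathsf e(s)$ is $x$ for $x\le1$ and $2-1/x$ for $x>1$. Hence
$$s(\sigma^2+\mathsf e(s))=\tau\tag{6}$$
has a unique solution $s(\tau)$, continuous and increasing in $\tau$. We have $s(\tau_0)=\lambda_1^{-2}$ and $s(\tau_*)=\lambda_r^{-2}$. For $\tau>\tau_*$, $s(\tau)$ is the root in the theorem. The sequence $\bar s_0=\tau/(\sigma^2+\|\Lambda\|_F^2)$, $\bar s_{\ell+1}=\tau/(\sigma^2+\mathsf e(\bar s_\ell))$ increases to $s(\tau)$.

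We write $o_*(1)$ for a quantity whose norm exceeds any fixed positive number with probability $O(d^{-p})$ for every $p$, uniformly in $U,V$.

**Lemma A.2.** *Fix $L$ and let $n/d\to\tau>0$. A polynomial-time procedure, using neither $\Lambda$ nor $\sigma$, returns a matrix $\check M$ and frames $\widehat U,\widehat V$ with the following property. For some random $s_L$ with $\bar s_L-o_*(1)\le s_L\le n/(d\sigma^2)$,*
$$\|\check M-M\|_F^2=\mathsf e(s_L)+o_*(1).$$
*If $\bar s_L>\lambda_r^{-2}$, then both $GG^\top$ and $HH^\top$ equal $\Gamma(s_L)+o_*(1)$.*

In the next two lemmas and in the lower bounds, $U$ and $V$ are independent uniformly random frames.

**Lemma A.3.** *If $n/d\to\tau>0$, the Bayes risk for $M$ under squared Frobenius loss tends to $\mathsf e(s(\tau))$.*

**Lemma A.4.** *Put $\nu=\sigma^2+\|\Lambda\|_F^2$. Let $\mathbb Q$ be the law of the data with $M=0$ and noise variance $\nu$, and let $\mathcal L$ be the density with respect to $\mathbb Q$ of their law under the prior. If $\eta>0$ and $(1+\eta)\tau<\tau_0$, then for large $d$ we have $\mathbb E_{\mathbb Q}[\mathcal L^{-2}\mid y]\le C$ whenever $\|y\|^2\le(1+\eta)n\nu$.*

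*Step 1: The upper bound in (i).* Take $L$ with $\bar s_L>\lambda_r^{-2}$. Run Algorithm 2 with the procedure of Lemma A.2 and $m=\lceil n^{3/4}\rceil$. Then $|D|=\prod_j\lambda_jc_j(s_L)+o_*(1)$, so the bound in Theorem 3.2 tends to zero for a small fixed $\delta$.

The singular values of $M^\circ$ are those of $(GG^\top)^{-1/2}\Lambda(HH^\top)^{-1/2}$, namely $\lambda_j/c_j(s_L)+o_*(1)$. They are bounded on $\{|D|\ge\delta\}$. Hence the vector $\hat\mu\in\mathbb R^r$ of singular values of $\widehat M^{\rm core}$ satisfies
$$\limsup\mathbb E\|\hat\mu\|_{(k)}^2\le\big\|(\lambda_j/c_j(\bar s_L))_j\big\|_{(k)}^2.$$

By duality, the unit ball of $\|\cdot\|_{(k)}$ is the convex hull of the unit vectors with at most $k$ nonzero entries. So $\widehat M^{\rm core}$ is the conditional mean of a random matrix of rank at most $k$ and Frobenius norm $\|\hat\mu\|_{(k)}$. The polynomial-time sampler of Barnes et al. (2025) minimizes the second moment among all random matrices of rank at most $k$ with a given mean, so it does at least as well. The result lies in $\mathcal U_k$, and its risk is its second moment minus $\|\Lambda\|_F^2$. Now let $L\to\infty$.

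*Step 2: The pilot subspaces contain all the information.* Write $s=s(\tau)$ and $c_j=c_j(s)$. Letting $L$ grow slowly with $d$ gives frames with $GG^\top,HH^\top=\Gamma(s')+o_p(1)$ for a bounded random $s'\ge s-o_p(1)$.

Let $u$ be any data-dependent unit vector orthogonal to $\widehat U$. The projection of $M$ onto the space $\{[\widehat U,u]F\widehat V^\top:F\in\mathbb R^{(r+1)\times r}\}$ can be estimated with mean squared error $o(1)$ from $\lceil\sqrt d\rceil$ further observations. Lemma A.3 therefore gives
$$\mathbb E\big[\|A\|_F^2+\|u^\top U\Lambda H\|^2\big]\le\sum_j\lambda_j^2c_j^2+o(1).$$
But $\|A\|_F^2=\sum_j\lambda_j^2c_j(s')^2+o_p(1)$, and all these quantities are bounded. It follows that $s'\to s$ and $U^\top u\to0$ in probability. The same argument applies on the right.

*Step 3: The lower bounds in (i) and (ii).* Let $h$ attain the maximum defining $\|\mu\|_{(k)}$. Put $\Theta=U\operatorname{diag}(h_j/c_j)V^\top$, and let $\bar\Theta$ be its posterior mean.

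Apply Step 2 to a top left singular vector $u$ of $(I-\widehat U\widehat U^\top)\bar\Theta$. The operator norm of this matrix is $\|u^\top\bar\Theta\|\le C\,\mathbb E[\|U^\top u\|\mid\text{data}]$, which tends to zero in mean. Its nuclear norm is bounded, so its Frobenius norm also tends to zero. Together with the same bound on the right, this gives
$$\mathbb E\|\bar\Theta-\widehat U\widehat U^\top\bar\Theta\widehat V\widehat V^\top\|_F^2\to0.$$

Let $|\cdot|_k$ be the Euclidean norm of the $k$ largest singular values, which is a matrix norm. The singular values of $\widehat U^\top\Theta\widehat V=G^\top\operatorname{diag}(h_j/c_j)H$ tend to $|h_j|$. Jensen's inequality now gives $\limsup\mathbb E|\bar\Theta|_k^2\le1$. For any $\widehat M\in\mathcal U_k$ of finite Bayes risk,
$$\|\mu\|_{(k)}=\mathbb E\langle M,\Theta\rangle=\mathbb E\langle\widehat M,\Theta\rangle=\mathbb E\langle\widehat M,\bar\Theta\rangle\le\big(\mathbb E\|\widehat M\|_F^2\;\mathbb E|\bar\Theta|_k^2\big)^{1/2}.$$
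This proves (i), and uniformity follows from $\mathcal R_d\le\mathcal R_k\le\mathcal R_r$ for $k\ge r$. Part (ii) follows because $\mathcal R_k$ is nonincreasing in $n$ and $\mu_r\to\infty$ as $\tau\downarrow\tau_*$.

*Step 4: Part (iii).* For the upper bound, keep $k$ random columns of $n^{-1}\sum_ty_tX_t$ and multiply by $d/k$. This is unbiased, with second moment at most $Cd^2/k$.

For the lower bound, let $\widehat M\in\mathcal U_k$ and $S=\sum_ty_tX_t$. At noise variance $v$, the likelihood ratio of $M=\epsilon e_ie_j^\top$ to $M=0$ has $L^2$ derivative $S_{ij}/v$ at $\epsilon=0$. Differentiating $\mathbb E\widehat M_{ij}=\epsilon$ and summing over $i,j$ gives $\mathbb E\langle\widehat M,S\rangle=d^2v$ at $M=0$, for every $v$. When $M=0$, $\|y\|^2$ is complete and sufficient for $v$. Thus
$$\mathbb E_{\mathbb Q}\big[\langle\widehat M,S\rangle\mid\|y\|\big]=d^2\|y\|^2/n.$$
Take $\eta$ as in Lemma A.4 and $\mathcal Y=\{\|y\|^2\le(1+\eta)n\nu\}$. Since $\langle\widehat M,S\rangle\le\sqrt k\,\|\widehat M\|_F\|S\|$,
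$$cd^2\le\mathbb E_{\mathbb Q}[\langle\widehat M,S\rangle I_{\mathcal Y}]\le\sqrt k\,\big(\mathbb E_{\mathbb Q}[\mathcal L\|\widehat M\|_F^2]\big)^{1/2}\big(\mathbb E_{\mathbb Q}[\mathcal L^{-1}\|S\|^2I_{\mathcal Y}]\big)^{1/2}.$$
Under $\mathbb Q$, given $y$, the entries of $S$ are independent $N(0,\|y\|^2)$. Hence $\mathbb E_{\mathbb Q}[\|S\|^4I_{\mathcal Y}]\le Cd^4$, and by Lemma A.4 the last factor is at most $Cd$. The second moment of $\widehat M$ under the prior is therefore at least $cd^2/k$. Subtracting $\|\Lambda\|_F^2$ proves (iii). ∎

## Appendix B. Supporting Technical Results

### B.1 Proofs of Lemmas 2.1, 3.1 and A.1

*Lemma 2.1.* We have $M\widehat V=U\Lambda H$, $\widehat U^\top M=G^\top\Lambda V^\top$, $A=G^\top\Lambda H$, $B=G^\top\Lambda^2G$ and $B'=H^\top\Lambda^2H$. If $G,\Lambda,H$ are invertible, substitute $\operatorname{adj}(A)=DH^{-1}\Lambda^{-1}G^{-\top}$. Both identities are polynomial in $(G,\Lambda,H)$, so they hold in general. ∎

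*Lemma 3.1.* Let $p_i(x,y)$ be the density of a context and its reward under action $i$. It is even. Let $P_t(i\mid x)$ be the probability that the policy takes action $i$. Given the past, $(\omega_t,a_t,\omega_tX_t,\omega_ty_t)$ has density $\frac12P_t(i\mid\omega x)p_i(x,y)$. Summing over $\omega$ gives $\frac12p_i(x,y)$, which proves the first claim. Given the past and the triple, $\omega_t=1$ with probability $P_t(i\mid x)$. This does not involve the parameters, so the signs can be redrawn sequentially. ∎

*Lemma A.1.* The expressions in (2) are affine in each batch average after the first. Conditioning successively, from the last batch backwards, replaces every such average by $M$. This gives the means, since $(1-gD)^7=1-\gamma D$.

By the Burkholder and Hölder inequalities, the determinants and adjugates in the construction are within $Cm^{-1/2}$ of $D$ and $\operatorname{adj}(A)$ in every $L^p$. Together with $|g|\le m$, this gives the general moment bound. Also $\mathbb P(|D_0-D|>\delta/2)=O(m^{-p})$ for every $p$. If $|D|\ge\delta$, it follows that $\|g-1/D\|_{L^p}$ and $\|w_i\|_{L^p}$ are at most $Cm^{-1/2}$. Hölder's inequality finishes the proof. ∎

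### B.2 Proof of Lemma A.2

*Step 1: Denoising.* Let $\mathcal S_s(Y)$ keep the top $r$ singular pairs of $Y$ and replace each singular value $x$ by $\sqrt{(x^2-4/s)_+}$. Let $Y=M+\Xi/\sqrt{ds}$, where $\Xi$ is standard Gaussian, $s$ is fixed and the $\lambda_j$ are distinct. Then, in probability,
$$\lambda_{r+1}(Y)\to2/\sqrt s,\qquad\|\mathcal S_s(Y)-M\|_F^2\to\mathsf e(s).$$
If $s>\lambda_r^{-2}$, the top singular frames of $Y$ also satisfy $GG^\top,HH^\top\to\Gamma(s)$. See Benaych-Georges and Nadakuditi (2012) and Gavish and Donoho (2017, Lemmas 1–3 and Section 4).

These conclusions are stable, uniformly in $d$, under small changes of $s$ and small operator-norm changes of $Y$. For the frames, this is Wedin's theorem. The untruncated shrinker is uniformly continuous in operator norm on bounded sets, by approximation with odd polynomials. Truncation changes it little because of the limit of $\lambda_{r+1}$. Finally, operator and Frobenius norms are comparable on matrices of rank at most $2r$.

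Stability has three consequences.

- Repeated $\lambda_j$ are allowed, by perturbing $\Lambda$.
- Each fixed tolerance is met with probability $1-e^{-cd}$. Indeed, by Gaussian concentration, $\Xi$ lies with that probability within Frobenius distance $\eta\sqrt d$ of any set of probability at least $1/2$, for each fixed $\eta>0$.
- For a standard matrix Brownian motion $\mathcal B$, the conclusions hold for $M+\mathcal B(s)/(s\sqrt d)$ simultaneously over $s$ in a compact interval, which for the frames must lie above $\lambda_r^{-2}$. To see this, use a grid of mesh $\eta$. By Lévy's maximal inequality, $\mathcal B$ moves by at most $3\sqrt{\eta d}$ in operator norm on each cell, with probability $1-e^{-cd}$.

*Step 2: Extracting Gaussian observations.* Treat matrices as vectors. We will choose orthonormal matrices $E_1,E_2,\dots$ sequentially. Let $P_\ell$ project onto the span of the first $\ell$, with $P_0=0$. Put
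$$N_\ell=M-P_\ell M,\quad \alpha_\ell=\langle M,E_\ell\rangle,\quad \nu_\ell=\sigma^2+\|N_\ell\|_F^2,\quad \Sigma_\ell=I-P_\ell-\frac{N_\ell\otimes N_\ell}{\nu_\ell}.$$
Stage $\ell$ starts with $n-\ell$ pairs $(\zeta,X)$ that are i.i.d. given the past, with
$$\zeta\sim N(0,v_\ell),\qquad X\mid\zeta\sim N(\beta_\ell\zeta N_\ell,\Sigma_\ell).$$
At stage 0 these are the pairs $(y_t,X_t)$, with $v_0=\nu_0$ and $\beta_0=1/\nu_0$.

Let $\boldsymbol\zeta$ collect the scalars. Apply to the list of matrices an orthogonal transformation, depending only on $\boldsymbol\zeta$, whose first row is $\boldsymbol\zeta/\|\boldsymbol\zeta\|$. The first output is $F_\ell\sim N(\beta_\ell\|\boldsymbol\zeta\|N_\ell,\Sigma_\ell)$. The other outputs $X'$ are i.i.d. $N(0,\Sigma_\ell)$, independent of $(F_\ell,\boldsymbol\zeta)$.

Choose $E_{\ell+1}$ without using the $X'$, and pass the pairs $(-\langle X',E_{\ell+1}\rangle,(I-P_{\ell+1})X')$ to the next stage. Since $\nu_{\ell+1}=\nu_\ell-\alpha_{\ell+1}^2$, Gaussian conditioning shows that they have the required law with
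$$v_{\ell+1}=\nu_{\ell+1}/\nu_\ell,\qquad\beta_{\ell+1}=\alpha_{\ell+1}/\nu_{\ell+1}.$$

*Step 3: Combining them.* Put $s_\ell=n/(d\nu_\ell)$, $s_{-1}=0$ and $\theta_\ell=\beta_\ell\sqrt{v_\ell n/d}$. Then $\theta_\ell^2=s_\ell-s_{\ell-1}$. Since $I-\Sigma_\ell^{1/2}$ has rank at most $\ell+1$ and norm at most one,
$$F_\ell/\sqrt d=\theta_\ell N_\ell+\Xi_\ell/\sqrt d+o_*(1),$$
where $\Xi_\ell$ is standard Gaussian and independent of the past. Hence
$$Y_\ell:=\frac1{s_\ell}\sum_{j\le\ell}\theta_j\Big(\frac{F_j}{\sqrt d}+\theta_jP_jM\Big)=M+\frac1{s_\ell\sqrt d}\sum_{j\le\ell}\theta_j\Xi_j+o_*(1).$$
Each $\theta_j$ is determined before $\Xi_j$. Interpolating with independent Brownian bridges therefore represents the last sum as $\mathcal B(s_\ell)$.

The only unknowns in $Y_\ell$ and $s_\ell$ are $\nu_0,\alpha_1,\dots,\alpha_\ell$. Estimate $\nu_0$ by $\|y\|^2/n$, and $\alpha_j$ by $\langle Z,E_j\rangle$ for the average $Z$ of a separate batch of size $\lceil\sqrt n\rceil$. Truncate the resulting estimates of $\nu_j$ below at $1/n$. Reserving these batches does not change $\tau$. Because $\nu_j\ge\sigma^2$, the plug-in versions $\widehat Y_\ell,\hat s_\ell$ have errors $o_*(1)$, in operator norm for the former.

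Put $\check M_\ell=\mathcal S_{\hat s_\ell}(\widehat Y_\ell)$, and choose $E_{\ell+1}$ so that $\check M_\ell\in\operatorname{span}(E_1,\dots,E_{\ell+1})$. By Step 1,
$$\nu_{\ell+1}\le\sigma^2+\|\check M_\ell-M\|_F^2=\sigma^2+\mathsf e(s_\ell)+o_*(1).$$
Induction gives $s_\ell\ge\bar s_\ell-o_*(1)$. Output $\check M_L$ and the top singular frames of $\widehat Y_L$. ∎

### B.3 Proof of Lemma A.3

For $d\ge2r$, an $r\times r$ corner $G$ of a Haar orthogonal matrix has density
$$C_d\det(I-GG^\top)^{(d-2r-1)/2}\ \text{ on }\{\|G\|<1\},\qquad C_d=O(d^{r^2/2})\tag{7}$$
(Eaton, 1989, Chapter 7).

Let $b_i$ be the Bayes risk with $i$ observations. Projecting $\check M$ onto the ball of radius $\|\Lambda\|_F$ and letting $L\to\infty$ in Lemma A.2 gives
$$\limsup_d b_{\lfloor td\rfloor}\le\mathsf e(s(t))\quad\text{for every }t>0.\tag{8}$$

Fix $\bar\tau>\tau_*$, and let $\mathcal I$ be the mutual information between $(U,V)$ and $\lfloor\bar\tau d\rfloor$ observations. Put $f(b)=\frac12\log(1+b/\sigma^2)$. The chain rule, the Gaussian maximum-entropy bound and Jensen's inequality give
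$$\mathcal I/d\le\int_0^{\bar\tau}f(b_{\lfloor td\rfloor})\,dt.\tag{9}$$

For a lower bound, use the frames of Lemma A.2 with $L$ large, and take $\eta>\prod_j(\bar s_L\lambda_j^2)^{-2}$. The event $\det(I-GG^\top)\det(I-HH^\top)\le\eta$ has probability tending to one. If the data were independent of $(U,V)$, its probability would be at most $Cd^{r^2}\eta^{(d-2r-1)/2}$, by (7). Data processing for the indicator of this event gives $\liminf\mathcal I/d\ge\frac12\log(1/\eta)$. Optimizing $\eta$ and letting $L\to\infty$, with $s=s(\bar\tau)$,
$$\liminf\mathcal I/d\ge\sum_j\log(s\lambda_j^2).\tag{10}$$

By (6), $tf'(\mathsf e(s(t)))=s(t)/2$. Integrating by parts twice gives
$$\int_0^{\bar\tau}f(\mathsf e(s(t)))\,dt=\bar\tau f(\mathsf e(s))-\frac{s\,\mathsf e(s)}2+\frac12\int_0^s\mathsf e(x)\,dx.$$
The first two terms sum to $O(s\,\mathsf e(s)^2)=O(1/s)$. The last equals $\sum_j\{\log(s\lambda_j^2)+1/(2s\lambda_j^2)\}$. Thus (9) and (10) imply
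$$\limsup_d\int_0^{\bar\tau}\big[f(\mathsf e(s(t)))-f(b_{\lfloor td\rfloor})\big]dt\le C/s(\bar\tau).\tag{11}$$

Suppose $b_n$ stayed a fixed amount below $\mathsf e(s(\tau))$ along a subsequence. Since $b_i$ is nonincreasing, the integrand in (11) would exceed a positive constant on a fixed interval to the right of $\tau$. By (8) and Fatou's lemma, the rest of the integral has nonnegative lower limit. This contradicts (11) for large $\bar\tau$. The matching upper bound follows from (8) and monotonicity. ∎

### B.4 Proof of Lemma A.4

Fix $y$. Under $\mathbb Q$ the contexts $\mathbf X=(X_t)$ are standard Gaussian, and $\mathcal L=\mathbb E_M\ell_M$, where
$$\ell_M=\prod_t\frac{\varphi_{\sigma^2}(y_t-\langle M,X_t\rangle)}{\varphi_\nu(y_t)}$$
and $\varphi_v$ is the $N(0,v)$ density. Note that $\mathbb E_{\mathbf X}\ell_M=1$.

*Step 1: Second moments.* Let $M'=U'\Lambda V'^\top$ be an independent copy of $M$. Put $\kappa=\langle M,M'\rangle/\nu$ and $n'=(1+\eta)n$. The bivariate normal density gives
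$$\mathbb E_{\mathbf X}[\ell_M\ell_{M'}]=(1-\kappa^2)^{-n/2}\exp\Big(\frac{\kappa\|y\|^2}{(1+\kappa)\nu}\Big)\le(1-|\kappa|)^{-n'},$$
where we used $\frac\kappa{1+\kappa}\le|\kappa|\le\frac12\log\frac{1+|\kappa|}{1-|\kappa|}$.

Let $g_j,h_j$ be the singular values of $U^\top U'$ and $V^\top V'$. Horn's inequality for singular values of products gives $|\kappa|\le\sum_j\frac{\lambda_j^2}{2\nu}(g_j^2+h_j^2)$. These $2r$ weights sum to less than one, so convexity of $-\log(1-x)$ yields
$$(1-|\kappa|)^{-n'}\le\prod_j\big[(1-g_j^2)(1-h_j^2)\big]^{-n'\lambda_1^2/(2\nu)}.$$
By assumption $n'\lambda_1^2/\nu\le(1-c)d$ for large $d$. Multiplying by the two densities (7) leaves at most $Cd^{r^2}\exp\{-cd\sum_j(g_j^2+h_j^2)\}$. Integrating over the $2r^2$ entries gives
$$\mathbb E[|\kappa|^p\ell_M\ell_{M'}]\le Cd^{-p},\qquad p=0,1,2.\tag{12}$$

*Step 2: A set of positive probability.* By (12), $\mathbb E\mathcal L^2\le C$, and the operator $\mathcal T=\mathbb E_M[\ell_M\,M\otimes M]$ satisfies $\mathbb E\|\mathcal T\|_F^2\le Cd^{-2}$. With the residuals $z_t=y_t-\langle M,X_t\rangle$ and $z_t'=y_t-\langle M',X_t\rangle$,
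$$\mathbb E\|\nabla_{\mathbf X}\mathcal L\|^2=\nu\sigma^{-4}\,\mathbb E\Big[\kappa\,\ell_M\ell_{M'}\sum_tz_tz_t'\Big].$$
Under the law of $\mathbf X$ tilted by $\ell_M\ell_{M'}$, each residual is Gaussian with variance at most $\sigma^2$. Its mean is $\sigma^2y_t/(\nu(1+\kappa))$, which has absolute value at most $|y_t|$. So the tilted mean of the sum is $O(d)$, and (12) gives $\mathbb E\|\nabla\mathcal L\|^2\le C$.

By the Paley–Zygmund and Markov inequalities, for a large constant $C'$ the set
$$\mathcal A=\{\mathcal L\ge1/2,\ \|\nabla\mathcal L\|\le C',\ \|\mathcal T\|\le C'/d\}$$
has probability at least $c$.

*Step 3: The lower tail.* For $\mathbf X\in\mathcal A$ and any perturbation $\mathbf F=(F_t)$, Jensen's inequality under the posterior gives
$$\log\mathcal L(\mathbf X+\mathbf F)\ge\log\mathcal L+\frac{\langle\nabla\mathcal L,\mathbf F\rangle}{\mathcal L}-\frac{\sum_t\langle F_t,\mathcal TF_t\rangle}{2\sigma^2\mathcal L}\ge-C\Big(1+\|\mathbf F\|+\frac{\|\mathbf F\|^2}d\Big),$$
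where the middle expression is evaluated at $\mathbf X$. Let $\chi$ be the Euclidean distance from a standard Gaussian point to $\mathcal A$. Gaussian concentration gives $\mathbb P(\chi>x)\le Ce^{-x^2/4}$. Hence, for large $d$,
$$\mathbb E\mathcal L^{-2}\le\mathbb E\exp\{C(1+\chi+\chi^2/d)\}\le C.\qquad∎$$
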